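# The Price of a Growing Feasible Set in Online Ranking and Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking engine whose library grows must keep enlarging its set of policies. Delage (2009) compared such an engine with one parameter vector, chosen in hindsight and projected at each time onto the current feasible set. He bounded this regret when the set changes only at powers of two. We determine what is possible when it changes more often.

Consider $T$ convex 1-Lipschitz costs, comparators of norm at most $r\ge1$, and at most $S$ nested convex sets that contain the origin and lie in the unit ball of $\mathbb R^n$, $n\ge3$. We find the minimax regret up to universal constants for all $(n,S,T,r)$. For $r=1$ it is $(1/\pi+o(1))\sqrt T\ln\min\{n,S\}$ as $\min\{n,S\}\to\infty$. For unrestricted comparators it is $\Theta(\sqrt{ST})$, so restarting at every enlargement is optimal up to a constant. The lower bounds rest on a construction of nested polytopes whose projections follow exponentially many prescribed paths. With Delage's unrestricted comparator and a set that grows at every query, this construction forces linear K-L regret on every ranking mechanism, already with four items.

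## 1 Introduction

New items in a digital library call for new features and a wider range of scores. The set $\Theta_t$ of parameters available to a ranking engine therefore expands with time, and the parameter that looks best at the end may have been unavailable at the start. Delage [4] handles this by letting the comparator choose one vector $\theta$ and play its Euclidean projection onto $\Theta_t$ at time $t$. We call the resulting measure *projected regret*.

His algorithm, GPER, allows a new set at times $1,2,4,\dots$ and restarts gradient descent at each of them. When the product of diameter and feature norm grows like $t^{1/4}$, its regret is $O(T^{3/4})$ [4, Theorem 4.4]. This is the usual rate for a single fixed set of the final size. The room for improvement thus lies elsewhere. Can the set grow whenever the library does? Is it necessary to discard what has been learned?

We answer both questions by computing the minimax projected regret. The table shows its main special cases, for unit gradients and at most $S$ successive sets in the unit ball of $\mathbb R^n$, $n\ge3$, each containing the origin.

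| Feasible sets | Comparator | Minimax regret |
|---|---|---|
| one fixed set | unrestricted | $\Theta(\sqrt T)$, known [1, 16] |
| nested | norm at most 1 | $(1/\pi+o(1))\sqrt T\ln\min\{n,S\}$ |
| not necessarily nested | norm at most 1 | $\Theta(\sqrt{T\min\{n,S\}})$ |
| nested | unrestricted | $\Theta(\sqrt{ST})$ |

Here $o(1)$ refers to $\min\{n,S\}\to\infty$. Against the unrestricted comparator of [4], nothing beats restarting by more than a constant factor. Against a bounded comparator, the set can grow at every round for a price that is logarithmic in the dimension, and this price is unavoidable.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the main theorem and constructs the hard instances. Section 5 draws consequences for ranking, including bounds for mechanisms that may output any distribution over rankings. The longer proofs are in the appendices.

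## 2 Related Work

For a fixed set, Zinkevich's Greedy Projection [16] has regret $O(\sqrt T)$. Abernethy *et al.* [1] solved the game on a ball using gradients orthogonal to their running sum, a strategy that we borrow. For logistic costs on a fixed set, Hazan *et al.* [8] proved polynomial lower bounds for learners that commit to a parameter, and Foster *et al.* [6] avoided them with mixtures. The lower bounds of Theorem 5.2 also apply to mixtures.

Projected regret is a special case of dynamic regret. The projections can travel a distance of order $\sqrt T$, so a direct use of the optimal path-length bound [14] gives only $O(T^{3/4})$ for $r=1$. The closest upper bound is that of Jacobsen and Orabona [9], who build on the wavelet method of [15]. Combined with Lemma 4.2 below, it gives $\sqrt T$ times a polylogarithm of $T$ for $r=1$. Jacobsen *et al.* [10] proposed kernels in time with spectral density close to the reciprocal of the frequency, and one component of our learner is a kernel of this kind. These results do not say which comparator paths arise as projections onto common sets. They therefore yield neither our lower bounds nor the dependence on $n$. Recent work on nested sets [13] treats shrinking sets, with movement or constraint violation as additional criteria.

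We also use Cutkosky's reduction for constraints [3], online chaining [7, 12], and the Gaussian mixture argument of Kakade and Ng [11]. Indexing exponentially many solutions by separated directions is a device familiar from Feldman [5]. The factor $\frac1\pi\ln n$ is classical as the asymptotic norm of triangular truncation [2]. We know of no earlier lower bound for projected regret beyond the static one.

## 3 A Model with Growing Feasible Sets

### 3.1 Projected Regret

Let $B$ be the Euclidean unit ball of $\mathbb R^n$, and fix $1\le S\le T$ and $r\ge1$. An instance has closed convex sets
$$0\in\Theta_1\subseteq\dots\subseteq\Theta_T\subseteq B,$$
at most $S$ of them distinct, and differentiable convex costs $c_t$ with $\|\nabla c_t\|\le1$. Write $\mathcal P_t$ for the projection onto $\Theta_t$. In round $t$ the learner sees $\Theta_t$, picks $\theta_t\in\Theta_t$, possibly at random, and then sees $c_t$. Its regret is
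$$\mathcal R=\sum_{t=1}^Tc_t(\theta_t)-\inf_{\|\theta\|\le r}\sum_{t=1}^Tc_t(\mathcal P_t\theta).$$
The benchmark in Equation (2) of [4] has $r=\infty$.

Let $V=V(n,S,T,r)$ be the infimum, over learners that know these four numbers, of the worst-case expected regret. If the gradients are bounded by $G$, the sets lie in $\rho B$, and $\|\theta\|\le r\rho$, then the value is $G\rho V$.

### 3.2 The K-L Cost

Query $t$ consists of a list $\mathcal I_t$ of items with features $\|\Phi_t(I)\|\le F$, and the user clicks on some $I_t\in\mathcal I_t$. The K-L cost of a random ranking is minus the logarithm of the probability that it puts $I_t$ first. For the policy of [4] with parameter $\theta$, it equals
$$c_t(\theta)=-\Phi_t(I_t)^{\mathsf T}\theta+\ln\sum_{I\in\mathcal I_t}\exp\big(\Phi_t(I)^{\mathsf T}\theta\big).$$
This function is convex and has $\|\nabla c_t\|\le2F$.

**Practical Example (Part 1).** *In the fitness model of [4], item $i$ has feature vector $e_i$, so the coordinates of $\theta$ are item scores and $F=1$. The sets used there are concentric Euclidean balls, for which $\mathcal P_t\theta$ moves outward along a ray. The theorem of [4] allows general convex sets, and for these the projection can move much more freely.*

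## 4 Regret under Growing Feasible Sets

For finite $r$, define
$$Q=2r-1,\qquad M=\min\{S,\ n\ln(4r)\},\qquad \mu=M/Q .$$

**Theorem 4.1.** *Let $n\ge3$, $1\le S\le T$ and $1\le r<\infty$. Then*
$$V=\Theta\Big(\sqrt{QT}\,\ln\big(1+\sqrt\mu\big)\Big).$$
*Moreover, if $\mu$ exceeds a universal constant $\mu_0$, then*
$$V=\sqrt{QT}\Big(\frac1\pi\ln\mu+O(\ln\ln\mu)\Big).\tag{1}$$
*For $r=\infty$ we have $V=\Theta(\sqrt{ST})$, and this order is attained by restarting Greedy Projection at each new set. All implied constants are universal.*

The first formula follows from (1) when $\mu>\mu_0$, and it reads $V=\Theta(\sqrt{MT})$ when $\mu\le\mu_0$. We prove the lower bounds in this section. They hold even if all the sets are announced in advance. The upper bounds use deterministic learners and are proved in Appendix B.

### 4.1 The Paths of a Projected Comparator

Nesting imposes a budget on squared displacements.

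**Lemma 4.2.** *Let $\|\theta\|\le r$, $x_0=0$ and $x_t=\mathcal P_t\theta$. For all $0\le t_0\le t_1\le\dots\le t_k\le T$,*
$$\sum_i\|x_{t_{i+1}}-x_{t_i}\|^2\le Q.\tag{2}$$

*Proof.* For $s\le t$ we have $x_s\in\Theta_t$, so $\|x_t-x_s\|^2\le\|\theta-x_s\|^2-\|\theta-x_t\|^2$. The sum is therefore at most
$$\|\theta\|^2-\|\theta-x_T\|^2\le2r\|x_T\|-\|x_T\|^2\le Q.\qquad\square$$

Our main construction is a partial converse. A single sequence of sets can realize exponentially many paths, each of which uses almost the whole budget.

**Theorem 4.3.** *Let $0<\delta\le1/8$ and $1\le d<n$, and let $\Omega$ be a set with $|\Omega|\le(4r)^{(d-1)/2}$. Let the points $y_{\omega,m}\in\mathbb R^{n-d}$, for $\omega\in\Omega$ and $1\le m\le S$, have a common norm $\varepsilon\le\delta^2$. Suppose there are numbers $0\le v_1\le\dots\le v_S\le(1-3\delta)Q$ with*
$$\|y_{\omega,m}-y_{\omega,l}\|^2\le v_m-v_l\qquad\text{for all }\omega\text{ and }l\le m .$$
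*Then there are origin-symmetric polytopes $K_1\subseteq\dots\subseteq K_S\subseteq B$ and vectors $\theta_\omega$ of norm $r$ such that the projection of $\theta_\omega$ onto $K_m$ has $y_{\omega,m}$ as its last $n-d$ coordinates. The vectors $\theta_\omega$ do not depend on the paths.*

*Proof.* Take a maximal $\frac1{4\sqrt r}$-separated subset of the ball of radius $1/2$ in $\mathbb R^{d-1}$. By comparing volumes, it has at least $(2\sqrt r)^{d-1}$ points. Lifting these to the upper unit hemisphere of $\mathbb R^d$ gives unit vectors $u_\omega$ with
$$0<\langle u_\omega,u_{\omega'}\rangle\le1-\frac1{32r}\qquad(\omega\ne\omega').$$

Set
$$b_m=\sqrt{(r-\delta)^2-v_m/(1-\delta)},\qquad a_m=r-b_m .$$
We have $v_m/(1-\delta)\le(1-2\delta)Q=(r-\delta)^2-(r-1+\delta)^2$. Hence $a_m$ is nondecreasing, $\delta\le a_m\le1-\delta$, and $b_m\ge r-1+\delta\ge\delta r$. Define
$$\theta_\omega=(ru_\omega,0),\qquad x_{\omega,m}=(a_mu_\omega,y_{\omega,m}),\qquad K_m=\operatorname{conv}\{\pm x_{\omega,l}:\omega\in\Omega,\ l\le m\}.$$
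These sets are nested. They lie in $B$ because $(1-\delta)^2+\delta^4\le1$.

We claim that $x=x_{\omega,m}=(a_mu,y)$ is the projection of $\theta_\omega$ onto $K_m$. It suffices to show that $\langle\theta_\omega-x,x'-x\rangle\le0$ for every generator $x'=(a_lu',y')$ of $K_m$, where the sign is absorbed into $u'$ and $y'$. Since $\|y\|=\|y'\|$, this inequality reads
$$\tfrac12\|y-y'\|^2\le b_m\big(a_m-a_l\langle u,u'\rangle\big).\tag{3}$$
The left side is always at most $2\delta^4$.

If $u'\ne u$, the right side is at least $a_mb_m/(32r)\ge\delta^2/32\ge2\delta^4$.

If $u'=u$, then $x'=x_{\omega,l}$ and the right side is $b_m\Delta$, where $\Delta=b_l-b_m\ge0$. When $\Delta>\delta b_m$, this is at least $\delta^3\ge2\delta^4$. When $\Delta\le\delta b_m$,
$$\|y-y'\|^2\le v_m-v_l=(1-\delta)\Delta(2b_m+\Delta)\le2b_m\Delta .$$
Thus (3) holds in every case. □

A fixed unit vector that stores $S$ symbols in separate coordinates, at equal amplitude, gives each an amplitude of $1/\sqrt S$. With growing sets, each symbol can be amplified by a logarithmic factor at the time it is needed. The next statement, proved in Appendix A, makes this precise.

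**Proposition 4.4.** *Let $q\ge8$, $L\ge4q$ and $H\ge Qq^3$ be integers, and let $\xi_1,\dots,\xi_q$ be unit vectors in $\mathbb R^k$. Suppose that $n=d+kL$ and $q^{HL}\le(4r)^{(d-1)/2}$. Divide the last $kL$ coordinates into blocks $0,\dots,L-1$ of size $k$. There are nested origin-symmetric polytopes $K_0,\dots,K_{HL-1}\subseteq B$ and a number*
$$\beta\ge\beta_0:=\Big(1-\frac4q\Big)\sqrt{\frac Q{HL}}\cdot\frac1\pi\ln\frac L{4q}$$
*with the following property. For each word $\omega\in\{1,\dots,q\}^{HL}$ there is a vector $\theta_\omega$ of norm $r$ such that, for every $m$, block $m\bmod L$ of its projection onto $K_m$ equals $\beta\xi_{\omega_m}$.*

### 4.2 The Lower Bounds

*Proof of the lower bounds in Theorem 4.1.* We use random linear costs $\langle g_t,\cdot\rangle$, generated independently of the learner, where $g_t$ has conditional mean zero given the past. Every learner then has expected cost zero. Each set stays in force for an *epoch* of $\tau$ rounds. Leftover rounds use the last set and have zero cost.

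*A bound for all parameters.* Let $S'=\max\{1,\lfloor\min(M,Q)/6\rfloor\}$. Apply Theorem 4.3 with $S'$ sets and
$$d=n-1,\quad\delta=\tfrac18,\quad\Omega=\{\pm1\}^{S'},\quad y_{\omega,m}=\omega_m/64,\quad v_m=m/1024 .$$
The condition on $v$ holds because $S'\le Q$. The condition on $|\Omega|$ holds because $\frac{n-2}2\log_2(4r)\ge\max\{1,M/6\}$.

Let $\tau=\lfloor T/S'\rfloor$, and let $g_t=\pm e_n$ with independent fair signs. In hindsight, choose $\omega_m$ opposite to the sum of the signs in epoch $m$. By Khintchine's inequality, that sum has expected absolute value at least $\sqrt{\tau/2}$. Hence
$$V\ge\frac{S'}{64}\sqrt{\tau/2}\ge\frac{\sqrt{S'T}}{128}.$$
Since $S'\ge\min(M,Q)/12$, this is of order $\sqrt{MT}$ when $\mu\le\mu_0$. Taking $r$ so large that $M=S\le Q$ gives the bound for $r=\infty$.

*The sharp bound.* For large $\mu$, apply Proposition 4.4 with $k=2$, with the $\xi_i$ the vertices of a regular $q$-gon, and with
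$$q=\lceil\ln\mu\rceil,\qquad H=\lceil Qq^3\rceil,\qquad L=\lfloor\mu/q^5\rfloor .$$
Then $L\ge4q$ and $HL\le2M/q^2\le S$. Since $\ln(4r)\le2Q$, we have $n\ge\mu/2$, and so $d-1=n-2L-1\ge n/2$. It follows that $\frac{d-1}2\ln(4r)\ge M/4\ge HL\ln q$, as the proposition requires.

Let $\tau=\lfloor T/(HL)\rfloor$, so that $HL\tau\ge(1-2/q^2)T$. In epoch $m$, let $g_t$ be a unit vector in the plane of block $m\bmod L$, orthogonal to the sum of that epoch's earlier gradients, with a fresh fair sign. The gradients of each epoch sum to a vector of length exactly $\sqrt\tau$. In hindsight, choose $\xi_{\omega_m}$ within angle $\pi/q$ of the opposite of this vector. Then
$$V\ge HL\,\beta_0\cos(\pi/q)\sqrt\tau\ge\big(1-O(1/q)\big)\frac{\sqrt{QT}}\pi\ln\frac L{4q}\ge\sqrt{QT}\Big(\frac1\pi\ln\mu-O(\ln\ln\mu)\Big).\qquad\square$$

**Remark 4.5.** *If the sets need not be nested and change at most $S-1$ times, the value is $\Theta(\sqrt{MT})$ for $n\ge3$. For the lower bound, repeat the first argument with $S'=\max\{1,\lfloor M/6\rfloor\}$. Build each set by a separate application of Theorem 4.3, with one set and $v_1=0$; the vectors $\theta_\omega$ are the same each time. The $O(\sqrt{MT})$ upper bound in Appendix B does not use nesting.*

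## 5 Consequences for Ranking Algorithms

### 5.1 Learners That Commit to a Parameter

GPER chooses $\theta_t$ before it sees query $t$. For such learners, ranking is as hard as the general problem.

**Proposition 5.1.** *Consider K-L costs with features of norm at most $F$, lists of unrestricted length, sets in $\rho B$, and $\|\theta\|\le r\rho$. For learners that choose $\theta_t\in\Theta_t$ before seeing the query, the bounds of Theorem 4.1 hold after multiplication by $2F\rho$.*

*Proof.* The upper bounds apply with $G=2F$. The lower bounds used linear costs $\langle g,\theta\rangle$, now scaled so that $\|g\|\le2F$. Give the clicked item the feature $-g/2$, and give $N$ other items the feature $g/2$. The K-L cost is $\ln(1+Ne^{\langle g,\theta\rangle})$. On $\rho B$ it differs from $\ln N+\langle g,\theta\rangle$ by at most $e^{2F\rho}/N$. Let $N\to\infty$. □

### 5.2 Arbitrary Ranking Mechanisms

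A *mechanism* may inspect the query and then output any distribution over rankings. Only the comparator is tied to the sets $\Theta_t$.

**Theorem 5.2.** *Consider the fitness model, with nested sets $0\in\Theta_t\subseteq\rho B$ that may grow at every query.*

*(a) With four items and unrestricted comparators, every mechanism has worst-case expected regret at least $T\ln\big(2/(1+e^{-\rho/64})\big)$.*

*(b) Let $T$ be large and $0<\rho\le\sqrt T/\ln T$. With $O(T\ln\ln T)$ items, lists of at most $\lceil\ln T\rceil$ items, and $\|\theta\|\le\rho$, every mechanism has worst-case expected regret at least $\rho\sqrt T\big(\frac1\pi\ln T-O(\ln\ln T)\big)$.*

*(c) For any library, $T$ and $\rho$, some mechanism has regret at most $\rho\sqrt T\big(\frac1\pi\ln T+16\big)$ against all $\|\theta\|\le\rho$.*

*Proof.* (a) Apply Theorem 4.3 with $n=4$, $d=2$, $\delta=1/8$, $r=4^T$, $\Omega=\{1,2\}^T$, $y_{\omega,t}=e_{\omega_t}/64$ and $v_t=t$. Scale by $\rho$. Every query lists the last two items, and the click $\omega_t$ is a fair coin. Any mechanism pays at least $\ln2$ per query in expectation. The comparator $\rho\theta_\omega$ pays $\ln(1+e^{-\rho/64})$.

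(b) Apply Proposition 4.4 with
$$r=1,\quad k=q=\lceil\ln T\rceil,\quad\xi_i=e_i,\quad H=q^3,\quad L=\lfloor T/H\rfloor,\quad d=\lceil T\log_2q\rceil+1,$$
and scale by $\rho$. The library has $d+qL=O(T\ln\ln T)$ items. For $0\le m<HL$, query $m$ uses the set $\rho K_m$ and lists the items of block $m\bmod L$. Its click $\omega_m$ is uniform and independent of the past. Any remaining queries list a single item and cost nothing.

On each of the first $HL$ queries, a mechanism pays at least $\ln q$ in expectation. The comparator $\rho\theta_\omega$ gives the clicked item a score of at least $z=\rho\beta_0$, and gives the other listed items a score of zero. Since $z\le1$, it pays at most
$$\ln\big(1+(q-1)e^{-z}\big)=\ln q-z+\ln\Big(1+\frac{e^z-1}q\Big)\le\ln q-\Big(1-\frac2q\Big)z .$$
The expected regret is therefore at least $(1-2/q)HL\rho\beta_0$, which gives the stated bound.

Part (c) is proved in Appendix C. □

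**Practical Example (Part 2).** *Fix $\alpha>0$ and require $\Theta_t\subseteq\alpha t^{1/4}B$, which is the growth rate recommended in [4]. Spend the first half of the horizon on single-item lists with $\Theta_t=\{0\}$. Then run the instances above with $\rho=\alpha(T/2)^{1/4}$. Once the set may grow at every query, the $O(T^{3/4})$ guarantee is lost for every mechanism. The regret is $\Omega(T)$ against unrestricted comparators. Against $\|\theta\|\le\alpha T^{1/4}$, the optimal worst-case regret over all libraries is $\Theta(\alpha T^{3/4}\ln T)$.*

### 5.3 Greedy Projection without Restarts

One might hope to reach the bounded-comparator rate by deleting the restarts from GPER. With a constant step size this fails even in the plane, where Appendix B gives $V=O(\sqrt T)$ for $r=1$.

**Proposition 5.3.** *Let $n=2$, $r=1$ and $S=T$. For every $\eta>0$, possibly depending on $T$, the learner with $\theta_1=0$ and $\theta_{t+1}=\mathcal P_{t+1}(\theta_t-\eta\nabla c_t(\theta_t))$ has worst-case regret $\Omega(T^{2/3})$.*

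*Proof.* Let $J=\{0\}\times[-\frac12,\frac12]$. On the fixed set $J$, alternating gradients $\pm e_2$ cost the learner at least $\lfloor T/2\rfloor\min\{\eta,\frac12\}$, while $\theta=0$ pays nothing. This settles the case $\eta\ge T^{-1/3}$.

Otherwise let $\tau=\lfloor T^{1/3}/2\rfloor$. Use $S'=2\lfloor T/(2\tau)\rfloor$ epochs of length $\tau$, with gradient $(-1)^me_2$ in epoch $m$ and zero costs afterwards. Apply Theorem 4.3 with $d=1$, $\delta=1/8$ and the single path $y_m=-(-1)^m\varepsilon$, where $\varepsilon=1/(64\sqrt{S'})$ and $v_m=4\varepsilon^2m$.

Add $J$ to each convex hull. The projections of the comparator do not change, because for $x'\in J$,
$$\langle\theta_\omega-x,x'-x\rangle\le-a_mb_m+\varepsilon^2+\varepsilon/2<0 .$$
The learner's steps stay in $J$, so its total cost is $\frac\eta2\big(\sum\|g_t\|^2-\|\sum g_t\|^2\big)$. This is nonnegative because $\sum g_t=0$. The comparator pays $-\varepsilon S'\tau=-\Omega(T^{2/3})$. □

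## 6 Conclusion

We determined the minimax projected regret for nested sets and Lipschitz convex costs in dimension at least three. The restarts of GPER are justified by its benchmark: against an unrestricted comparator, each enlargement can create an entirely new learning problem. Against a comparator of the same scale as the sets, $S$ enlargements cost asymptotically a factor $\frac1\pi\ln\min\{n,S\}$.

Our hard sets are described by exponentially many points, and our dimension-dependent learner enumerates a net. It remains open whether the logarithm is needed for simple families such as ellipsoids, and whether the $\ln n$ rate can be attained in polynomial time.

## A Proof of Proposition 4.4

On the cyclic group $\mathbb Z_L$, define
$$\psi(i)=\frac1L\sum_{q<l<L-q}\frac{\cos(2\pi li/L)}{2\sin(\pi l/L)} .$$
The frequencies are symmetric under $l\mapsto L-l$, and $2l/L\le\sin(\pi l/L)\le\pi l/L$ for $l\le L/2$. Direct evaluation and Parseval's identity give
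$$\psi(0)\ge\frac1\pi\sum_{q<l<L/2}\frac1l\ge\frac1\pi\ln\frac L{4q},\qquad\sum_i\psi(i)^2\le\frac2L\sum_{l>q}\frac{L^2}{16l^2}\le\frac L{8q}.$$
For $0\le h<L$, we also have
$$\sum_i\big(\psi(i+h)-\psi(i)\big)^2=\frac1L\sum_{q<l<L-q}\frac{\sin^2(\pi lh/L)}{\sin^2(\pi l/L)}\le h.\tag{4}$$
The last inequality follows from Parseval's identity for the indicator of $h$ consecutive points.

Put $\delta=1/q$ and $\sigma^2=(1-4/q)Q/(HL)$. Write $m=pL+j$ with $0\le j<L$. Let block $i$ of $y_{\omega,m}$ be $\sigma\psi(i-j)\xi_{\omega_{pL+i}}$, and set $v_m=\sigma^2(m+pL/q)$. We check the hypotheses of Theorem 4.3.

- The points have a common norm $\varepsilon$, and $\varepsilon^2\le\sigma^2L/(8q)\le Q/(8qH)\le\delta^4$.
- The numbers $v_m$ increase and are at most $(1-4\delta)(1+\delta)Q\le(1-3\delta)Q$.
- For two indices with the same $p$, the condition on increments is (4).
- For two indices with different $p$, the values of $v$ differ by at least $\sigma^2L/q\ge4\varepsilon^2$, which bounds every squared distance between the points.

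Theorem 4.3 now supplies the polytopes and the vectors $\theta_\omega$. Block $j$ of $y_{\omega,m}$ is $\beta\xi_{\omega_m}$, where $\beta=\sigma\psi(0)\ge\beta_0$. □

## B Proof of the Upper Bounds in Theorem 4.1

### B.1 Removing the Constraints

In the *linear game*, a learner picks any $w_t\in\mathbb R^n$ and then sees $g_t\in B$. Its regret against a path $(x_t)$ is $\sum_t\langle g_t,w_t-x_t\rangle$. If a path is a sum of several paths, we may run one learner for each on the same gradients and add their outputs. Their regrets then add.

Following [3], we reduce our problem to this game. Given $w_t$, play $\theta_t=\mathcal P_tw_t$. Let $\nu$ be the unit vector along $w_t-\theta_t$, or zero if these points agree. With $\nabla=\nabla c_t(\theta_t)$, return
$$g_t=\nabla+\max\{0,-\langle\nabla,\nu\rangle\}\,\nu .$$
Then $\|g_t\|\le1$ and $\langle g_t,\nu\rangle\ge0$. Every $x\in\Theta_t$ satisfies $\langle\nu,\theta_t-x\rangle\ge0$, and so
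$$c_t(\theta_t)-c_t(x)\le\langle\nabla,\theta_t-x\rangle\le\langle g_t,\theta_t-x\rangle\le\langle g_t,w_t-x\rangle .$$

### B.2 A Kernel Learner

For an integer $L\ge1$, let
$$\kappa(h)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos h\varphi}{|\varphi|+1/L}\,d\varphi,\qquad\Lambda=\frac1\pi\ln L+16 .$$
Note that $\kappa(0)=\frac1\pi\ln(1+\pi L)\le\Lambda$.

**Lemma B.1.** *Let $x_0=0$ and $x_1,\dots,x_N\in B$ satisfy (2) along every increasing sequence of indices, with $N\le2QL$. For all $z_1,\dots,z_N\in\mathbb R^n$,*
$$\Big(\sum_m\langle z_m,x_m\rangle\Big)^2\le Q\Lambda\sum_{m,l}\kappa(m-l)\langle z_m,z_l\rangle .$$

*Proof.* Extend $x$ to $\mathbb Z$ by $x_m=0$ for $m\le0$ and $x_{N+j}=\max\{0,1-j/L\}\,x_N$ for $j\ge0$. Let $E_h=\sum_m\|x_{m+h}-x_m\|^2$. We have $\sum_m\|x_m\|^2\le N+L\le3QL$, so $E_h\le12QL$ for every $h$.

For $h\le L$, write $x=x'-x''$, where $x'$ agrees with $x$ up to $N$ and is constant afterwards. Applying (2) to each residue class modulo $h$ shows that the squared $h$-step increments of $x'$ sum to at most $hQ$. The sequence $x''$ has at most $L$ nonzero one-step increments, each of norm at most $1/L$. Its squared $h$-step increments therefore sum to at most $h^2/L$. Thus
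$$E_h\le\big(\sqrt{hQ}+h/\sqrt L\big)^2\le hQ\big(1+3\sqrt{h/L}\big).$$

Let $\hat x(\varphi)=\sum_mx_me^{-\mathrm im\varphi}$. On $[-\pi,\pi]$ we have $|\varphi|=\frac4\pi\sum_{h=1,3,\dots}(1-\cos h\varphi)/h^2$. Parseval's identity gives
$$\begin{aligned}\frac1{2\pi}\int_{-\pi}^\pi\Big(|\varphi|+\frac1L\Big)\|\hat x\|^2d\varphi&=\frac2\pi\sum_{h=1,3,\dots}\frac{E_h}{h^2}+\frac1L\sum_m\|x_m\|^2\\&\le\frac{2Q}\pi\Big(1+\frac12\ln L+6+12\Big)+3Q\le Q\Lambda .\end{aligned}$$
The double sum in the statement equals $\frac1{2\pi}\int_{-\pi}^\pi\|\hat z\|^2/(|\varphi|+1/L)\,d\varphi$. The lemma follows from Parseval's identity and the Cauchy–Schwarz inequality. □

Suppose that round $t$ carries an index $m(t)$, known at the start of that round. Play
$$w_t=-\eta\sum_{s<t}\kappa\big(m(t)-m(s)\big)g_s,\qquad\eta=\sqrt{Q/T}.$$
Let $Z=\sum_{s,t}\kappa(m(t)-m(s))\langle g_s,g_t\rangle\ge0$. Expanding $Z$ shows that $\sum_t\langle g_t,w_t\rangle\le\frac\eta2(\Lambda T-Z)$. For any path as in Lemma B.1, taking $z_m=\sum_{t:m(t)=m}g_t$ yields
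$$\sum_t\langle g_t,w_t-x_{m(t)}\rangle\le\frac\eta2(\Lambda T-Z)+\sqrt{Q\Lambda Z}\le\frac{\eta\Lambda T}2+\frac{Q\Lambda}{2\eta}=\Lambda\sqrt{QT}.\tag{5}$$

### B.3 Finitely Many Paths

The next lemma is a strategy version of the finite-class inequality in [12].

**Lemma B.2.** *Consider $N\ge2$ paths $z^i$ with $\sum_t\|z^i_t\|^2\le W$, where the points $z^i_t$ are known before $w_t$ is chosen. Some learner in the linear game has regret at most $\sqrt{2W\ln N}$ against each of them.*

*Proof.* Let $\lambda=\sqrt{2\ln N/W}$ and $\ell^i_t(g)=\langle g,z^i_t\rangle+\frac\lambda2\|z^i_t\|^2$. In round $t$, take probabilities $p_i\propto\exp\big(-\lambda\sum_{s<t}\ell^i_s(g_s)\big)$ and set
$$f_t(g)=\frac1\lambda\ln\sum_ip_ie^{-\lambda\ell^i_t(g)} .$$
Jensen's inequality and Hoeffding's lemma give $\mathbb Ef_t(g)\le0$ for every mean-zero random $g\in B$. The concave envelope of $f_t$ on $B$ is therefore nonpositive at the origin. Let $-w_t$ be a supergradient of the envelope there, so that $\langle g,w_t\rangle\le-f_t(g)$ on $B$. The sum of the $f_t(g_t)$ telescopes, and for every $i$,
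$$\sum_t\langle g_t,w_t\rangle\le\frac{\ln N}\lambda+\sum_t\ell^i_t(g_t)\le\sum_t\langle g_t,z^i_t\rangle+\sqrt{2W\ln N}.\qquad\square$$

### B.4 Completing the Proof

*Bounds in terms of $S$.* Greedy Projection with step $\eta$, started at the origin, has regret at most $1/(2\eta)+\eta\tau/2$ over $\tau$ rounds on a fixed set in $B$ [16]. Restarting it at each new set, with $\eta=\sqrt{S/T}$, gives $V\le\sqrt{ST}$ for every $r\le\infty$.

Alternatively, let $m(t)$ count the distinct sets seen so far, and take $L=\lceil S/Q\rceil$. Lemma 4.2 and (5) give
$$V\le\sqrt{QT}\Big(\frac1\pi\ln\lceil S/Q\rceil+16\Big).$$
These two bounds settle the case $M=S$.

*Bounds in terms of $n$.* Now suppose that $M=n\ln(4r)$, so that $n\le M$. Fix $0<\gamma\le1$ and put $\gamma_j=2^{-j}\gamma$. Choose $\gamma_j$-nets $\mathcal N_j\subseteq rB$ of $rB$ with
$$\ln|\mathcal N_j|\le n\ln(3r/\gamma_j)\le M\big(j+\ln(e/\gamma)\big).$$
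Let $\theta^{(j)}$ be a nearest point of $\mathcal N_j$ to the comparator $\theta$.

Projections are 1-Lipschitz. Hence, for $j\ge1$, the path $\mathcal P_t\theta^{(j)}-\mathcal P_t\theta^{(j-1)}$ belongs to a family indexed by the pairs of net points at distance at most $3\gamma_j$, and Lemma B.2 applies to this family with $W=9\gamma_j^2T$. Run these learners for $1\le j\le\lceil\log_2T\rceil$. The remaining approximation error contributes at most $\gamma$. Summing over $j$, the regret against $\mathcal P_t\theta-\mathcal P_t\theta^{(0)}$ is
$$O\Big(\gamma\sqrt{MT\ln(e/\gamma)}\Big).\tag{6}$$

It remains to compete with $\mathcal P_t\theta^{(0)}$. Taking $\gamma=1$ and applying Lemma B.2 with $W=T$ proves $V=O(\sqrt{MT})$, without any use of nesting.

For the sharp bound, let $\mu\ge3$, $L=\lceil\mu\ln\mu\rceil$ and $\gamma=L^{-1/2}$. Then (6) is $O(\sqrt{QT})$. Cut time into at most $2QL$ intervals of length $b=\lceil T/(QL)\rceil$, the last possibly shorter. Let $\bar t$ be the first round of the interval containing $t$, and split
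$$\mathcal P_t\theta^{(0)}=\mathcal P_{\bar t}\theta^{(0)}+\big(\mathcal P_t\theta^{(0)}-\mathcal P_{\bar t}\theta^{(0)}\big).$$
Against the first path, (5) gives regret at most $\Lambda\sqrt{QT}$, with $m(t)$ the index of the interval. For the second, apply Lemma 4.2 to each offset $t-\bar t\in\{1,\dots,b-1\}$. This gives, for every point $\theta^{(0)}$ of the net,
$$\sum_t\|\mathcal P_t\theta^{(0)}-\mathcal P_{\bar t}\theta^{(0)}\|^2\le(b-1)Q\le\gamma^2T .$$
By Lemma B.2, the regret against the second path is again bounded by (6). Adding the learners, we obtain
$$V\le\sqrt{QT}\Big(\frac1\pi\ln\mu+\frac1\pi\ln\ln\mu+O(1)\Big).\qquad\square$$

## C Proof of Theorem 5.2(c)

Take $L=T$ in Section B.2, and let $\Sigma=(\kappa(t-s))_{s,t\le T}\otimes I_n$. This matrix is positive definite because the spectral density of $\kappa$ is positive. Put a Gaussian prior $N(0,\eta\Sigma)$ on paths $X=(X_1,\dots,X_T)$, with $\eta=\rho/\sqrt T$. At query $t$, the mechanism outputs the posterior mixture of the policies with parameter $X_t$. Its total cost is
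$$-\ln\mathbb E\exp\Big(-\sum_tc_t(X_t)\Big).$$

Let $x_t=\mathcal P_t\theta$ with $\|\theta\|\le\rho$. As in [11], apply the variational inequality for relative entropy to the prior shifted by $x$. The total cost is at most
$$\sum_t\mathbb E\,c_t(x_t+X_t)+\frac{x^{\mathsf T}\Sigma^{-1}x}{2\eta}.$$
Lemmas 4.2 and B.1, applied to $x/\rho$ with $Q=1$ and $z=\Sigma^{-1}x$, give $x^{\mathsf T}\Sigma^{-1}x\le\rho^2\Lambda$. Each coordinate of $X_t$ is a centered Gaussian with variance $\eta\kappa(0)$. Jensen's inequality for the logarithm therefore gives $\mathbb E\,c_t(x_t+X_t)\le c_t(x_t)+\eta\kappa(0)/2$. The regret is at most
$$\frac{\eta\Lambda T}2+\frac{\rho^2\Lambda}{2\eta}=\rho\sqrt T\Big(\frac1\pi\ln T+16\Big).\qquad\square$$
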